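# The Critical Width at Which Distributed Extreme Learning Machines Disclose Their Data Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the distributed sequential extreme learning machine of Vanli *et al.*, agents share a random hidden layer with $N$ nodes, use each $m$-dimensional sample once, and pass only output weights to their neighbors. We ask how wide the hidden layer can be before these weights give the samples away. For ridge-regularized squared error, with sigmoidal or Gaussian hidden nodes, we answer this question for every network, every group of curious agents, and every other agent $k$. The critical width is $(m+1)/\phi_k$, where, for generic combination weights, $\phi_k$ is the max–min fair rate of agent $k$ in a flow to the curious agents with unit vertex capacities. Above this width, each input of agent $k$ is almost surely determined exactly after a bounded delay, however far away the agent is. Below it, after a start-up period, any attribute of any of its inputs can be varied, along with finitely many other samples, without changing anything that the curious agents ever see.**

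***Index Terms*— Data reconstruction, distributed systems, extreme learning machine (ELM), matroid union, max–min fairness, sequential learning.**

## I. Introduction

### A. Preliminaries

Distributed learning is often preferred to centralized learning because the data stay where they are observed. In the distributed sequential splitting ELM (DSS-ELM) of Vanli *et al.* [1], each agent averages the output weights of its neighbors and takes a forward–backward step on its newest sample. To make the averaging meaningful, all agents use the same randomly drawn hidden layer [2].

Sharing the hidden layer has a side effect. Each gradient has $N$ coordinates, but it belongs to an $(m+1)$-parameter family that every agent knows. A wide hidden layer therefore encodes the samples redundantly, and the averaging steps relay the encodings across the network. On the other hand, every round brings new unknown samples, and an agent hears only a few mixtures of them. In this paper, we determine when the redundancy prevails, and for whose samples.

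### B. Prior Art and Comparison

The closest work is that of Yan *et al.* [3], who study the same type of sequential averaging and treat the subgradients as arbitrary vectors. They show that, for generic combination weights, an agent can isolate the subgradient stream of another only if it hears that agent and all of that agent's neighbors. They conclude that grids, hypercubes, and expanders are intrinsically privacy preserving. We show that this protection ends at an explicit width once the form of the gradients is taken into account.

Later attacks target direct neighbors [4], [5], or give linear rank tests for freely varying inputs [6]. El Mrini *et al.* [7] reach distant agents by assuming that each agent's gradient is a fixed vector plus noise, so that the same unknown is observed repeatedly. In our setting, every sample is used once.

Without a network, the role of width in reconstruction is studied in [8]–[11]. For example, Iurada *et al.* [9] show that $\omega(Mm\log^2 m)$ random features allow approximate identification of samples from the span of $M=O(m)$ feature vectors. The counting argument of [10] gives exact injectivity of a single sum at about twice the number of unknowns. These results concern one aggregate of a fixed data set. We treat unending, interfering streams, of which some are recoverable and others are not, and we obtain the exact threshold for each stream.

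Our tools have the following origins. The relation between transfer ranks and disjoint paths is due to van der Woude [12] and is also used in [3]. Fair flows and their polymatroid form are due to Megiddo [13] and Fujishige [14]. Computing a generic rank by matroid union is a method of rigidity theory [15]. Passing from local to global uniqueness through second-order tangency is an idea from tensor identifiability [16].

### C. Contributions

1) We find the critical width of each agent, for every communication matrix and every group of curious agents.
2) We prove global uniqueness above this width and permanent indistinguishability below it. We also find the exact rate at which ambiguity accumulates.
3) We show when the targets, owners, and arrival times of all samples are also determined.
4) For generic symmetric weights, we express all thresholds through a flow problem on the graph.

### D. Organization of This Paper

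Section II describes the model, Section III states the results, and Section IV proves them. Section V gives examples, and Section VI concludes.

## II. Problem Description

### A. Notation

We write $[T]=\{1,\dots,T\}$, $(u)_+=\max\{u,0\}$, and $d=m+1$. The $l$th unit vector is $e_l$, and $\otimes$ is the tensor product. "Almost every" refers to Lebesgue measure. A real analytic function on a connected open set vanishes either identically or only on a null set. Hence, an analytic matrix attains its largest rank, called its *generic rank*, on an open set of full measure.

### B. System Overview

There are $K$ agents, and agent $k$ observes $(x_{t,k},y_{t,k})\in\mathbb R^m\times\mathbb R$ in round $t$. The common hidden layer $z=(z_1,\dots,z_N)^T$ consists either of sigmoidal nodes or of Gaussian nodes:

$$z_\nu(x)=\sigma(\langle a_\nu,x\rangle+b_\nu)\qquad\text{or}\qquad z_\nu(x)=e^{-b_\nu\|x-a_\nu\|^2}.\tag{1}$$

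Here, $\sigma(u)=1/(1+e^{-u})$, and $b_\nu>0$ in the Gaussian case. Let $\theta=(a_\nu,b_\nu)_{\nu\in[N]}$. With squared error and the regularizer $\frac\lambda2\|w\|^2$, $\lambda\ge0$, the DSS-ELM update is

$$w_{t+1,k}=\frac{1}{1+\mu_t\lambda}\Big[\sum_{j=1}^K C_{jk}w_{t,j}+2\mu_t(y_{t,k}-\hat y_{t,k})\,z(x_{t,k})\Big]\tag{2}$$

where $\hat y_{t,k}=\langle w_{t,k},z(x_{t,k})\rangle$, $C$ is the communication matrix, and the $\mu_t>0$ are prescribed learning rates.

A nonempty proper subset $O$ of the agents, the *observers*, follow (2) but pool their information. Let $V$ be the set of the other agents, $n=|V|$, and

$$\Gamma=\{j\in V: C_{jo}>0\text{ for some }o\in O\}.$$

The *view* through round $T$ consists of the observers' data in rounds $t\le T$ and the weights $w_{t+1,j}$ for $j\in\Gamma$, $t\le T$. A *record* is an assignment of data to the agents in $V$. It is *consistent* through round $T$ if it produces the actual view.

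Let $X_T$ be the set of points that occur as an input, in rounds $1,\dots,T$, in every record consistent through round $T$. This set is a function of the view and contains only true inputs. Its elements are the inputs that the observers have *recovered*.

### C. Fair Shares

Define $P\in\mathbb R^{V\times V}$ by $P_{kj}=C_{jk}$. Let $H(\zeta)$ consist of the rows indexed by $\Gamma$ of $(I-\zeta P)^{-1}=\sum_{s\ge0}\zeta^sP^s$, and let $h_k$ be its $k$th column. For $S\subseteq V$, let $\rho(S)$ be the rank of $\{h_k:k\in S\}$ over the rational functions in $\zeta$.

The *fair shares* $(\phi_k)_{k\in V}$ are obtained by water filling [14] under the constraints

$$\sum_{k\in S}\phi_k\le\rho(S)\qquad\forall S\subseteq V.\tag{3}$$

All shares start at zero and rise at the same speed, and a share is frozen once its agent belongs to a set for which (3) is tight. Since $\rho$ is submodular, unions of tight sets are tight. Thus, (3) is an equality for every level set $\{k:\phi_k\le\tau\}$. Moreover, $\min_k\phi_k=\min_{S\ne\emptyset}\rho(S)/|S|$.

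## III. Critical Width of the Hidden Layer

We use the following assumptions.

1) The matrix $C$ is nonnegative and irreducible.
2) The observers know $\theta$ and the deterministic quantities $C$, $\lambda$, $(\mu_t)$, and $(w_{1,k})$.
3) For every $T$, the parameters $\theta$ and the data of rounds $1,\dots,T$ have a joint density.

The first assumption is weaker than the one in [1]. It gives $h_k\ne0$, and hence $\phi_k\ge1/n$. The second says that the protocol is public. The third requires neither independence nor stationarity, and serves only to exclude a null set.

When $\delta_k=|N\phi_k-d|$ is positive, let $\Delta_k=\lceil Nn/\delta_k\rceil$.

***Theorem 1:*** Under Assumptions 1–3, the following statements hold with probability one.

1) If $N\phi_k>m+1$, then $x_{t,k}\in X_T$ for all $t\ge1$ and $T\ge t+\Delta_k$.
2) If $N\phi_k<m+1$ and $t>2\Delta_k$, then $x_{t,k}\notin X_T$ for all $T$. In fact, for each $l\in[m]$, there is a smooth curve of records through the true one along which the $l$th attribute of $x_{t,k}$ has nonzero derivative. These records differ only within $2\Delta_k+1$ consecutive rounds. They produce the same view at all times, and the same weights at all agents after those rounds.
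3) Near the true record, the length-$T$ records consistent through round $T$ form a manifold whose dimension $D_T$ satisfies

$$0\le D_T-T\sum_{k\in V}(m+1-N\phi_k)_+\le Nn.$$

Thus, the algorithm behaves as though agent $k$ had a private channel to the observers carrying $N\phi_k$ real numbers per round. Part 1 holds even when the stream of agent $k$ is mixed with streams that can never be recovered.

Part 1 does not say who owns a recovered input, since symmetrically placed agents may be indistinguishable. We call distinct agents $j,k\in V$ *twins* if $h_j=\gamma\zeta^sh_k$ for some $\gamma\in\mathbb R$ and $s\in\mathbb Z$.

***Corollary 1:*** Under Assumptions 1–3, suppose that there are no twins and that

$$N>(m+1)\max_{\emptyset\ne S\subseteq V}\frac{|S|}{\rho(S)}.\tag{4}$$

Let $\Delta=\max_k\Delta_k$. With probability one, for every $t$, every record consistent through round $t+\Delta+2n$ equals the true record in rounds $1,\dots,t$.

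In particular, (4) holds on every network when $N>(m+1)(K-1)$. The next result removes the transfer matrix from the description.

***Corollary 2:*** Fix a connected undirected graph. For almost every symmetric doubly stochastic $C$ supported on its edges and the diagonal, there are no twins, and $\rho(S)$ is the largest number of vertex-disjoint paths in $V$ from $S$ to $\Gamma$, where paths of length zero are allowed. Consequently, $(\phi_k)$ is the max–min fair rate vector for sending flow to $O$ when each agent of $V$ can emit one unit in total, including the flow that it relays.

## IV. Proofs

### A. Proof of Theorem 1

We first remove the feedback through the predictions. Let

$$\beta_t=\prod_{s<t}(1+\mu_s\lambda),\qquad u_{t,k}=\beta_tw_{t,k},\qquad c_{t,k}=2\mu_t\beta_t(y_{t,k}-\hat y_{t,k}).$$

Then (2) becomes $u_{t+1,k}=\sum_jC_{jk}u_{t,j}+c_{t,k}z(x_{t,k})$. For fixed $\theta$, inputs, and observers' data, the map from the targets of $V$ to $(c_{t,k})_{k\in V}$ is an invertible triangular affine map, which depends smoothly on the fixed quantities. We may therefore describe records by $(c,x)$, and $(\theta,c,x)$ has a density on every finite set of rounds.

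For $j\in V$, unrolling the recursion gives

$$u_{s+1,j}=\sum_{t\le s}\sum_{k\in V}(P^{s-t})_{jk}\,c_{t,k}z(x_{t,k})+r_{s,j}\tag{5}$$

where $r_{s,j}$ is linear in the initial weights and the observers' weights up to time $s$. The latter are determined by the observers' data and the weights they have received. For $i=(t,k)\in[T]\times V$, define

$$v_i=\zeta^{t-1}h_k \bmod \zeta^T\tag{6}$$

regarded as a real vector with $T|\Gamma|$ entries. By (5) and induction on $s$, two records give the same view through round $T$ if and only if they give the same value of

$$\Phi(c,x)=\sum_i c_i\,v_i\otimes z(x_i).\tag{7}$$

For any finite family of real vectors $(v_i)_{i\in E}$ and any $U\subseteq E$, let

$$\operatorname{rk}(U)=\dim\operatorname{span}\{v_i:i\in U\},\qquad G(U)=d|U|-N\operatorname{rk}(U).$$

Since $G$ is supermodular, it has a smallest maximizer $U_-$ and a largest maximizer $U_+$. The following two lemmas are proved in Sections IV-D and IV-E.

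***Lemma 1:*** For any such family and almost every $(\theta,c,x)$, the following hold.

1) Near $(c,x)$, the level set of $\Phi$ is a smooth manifold of dimension $\max G$.
2) For $i\in U_-$ and $l\in[m]$, some tangent vector to this manifold changes the $l$th coordinate of $x_i$.
3) If $\Phi(c',x')=\Phi(c,x)$, there is a permutation $\pi$ of $E\setminus U_+$ such that, for all $i\notin U_+$,

$$x'_{\pi(i)}=x_i,\qquad c'_{\pi(i)}v_{\pi(i)}-c_iv_i\in\operatorname{span}\{v_j:j\in U_+\}.$$

***Lemma 2:*** Take the vectors (6), and let $F(S)=d|S|-N\rho(S)$.

1) $G([T]\times S)\ge TF(S)$ for every $S\subseteq V$.
2) For $V'\subseteq V$, let $U$ be the largest maximizer of $G$ among subsets of $[T]\times V'$. Its slices $S_t=\{k:(t,k)\in U\}$ satisfy $S_1\subseteq\dots\subseteq S_T$, and $G(U)\le\sum_tF(S_t)+Nn$.

By (3), $F(S)\le\sum_{k\in S}(d-N\phi_k)$, with equality for $S=\{k:N\phi_k\le d\}$. Hence, the maximum of $F$ is $F^*=\sum_k(d-N\phi_k)_+$. The same inequality gives

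$$F(S)\le F^*-\delta_k\quad\text{if}\quad\begin{cases}k\in S\text{ and }N\phi_k>d,\text{ or}\\ k\notin S\text{ and }N\phi_k<d.\end{cases}\tag{8}$$

Lemma 2 with $V'=V$ shows that the slices of $U_+$ satisfy

$$TF^*\le\max G\le\sum_{t=1}^TF(S_t)+Nn\le TF^*+Nn.\tag{9}$$

Together with Lemma 1, this proves part 3.

For part 1, suppose that $N\phi_k>d$ and $(t,k)\in U_+$. Then $k$ belongs to $S_t,\dots,S_T$, so (8) and (9) give $(T-t+1)\delta_k\le Nn$. This is impossible for $T\ge t+\Delta_k$. For such $T$, we have $(t,k)\notin U_+$, and Lemma 1 shows that every consistent record contains $x_{t,k}$.

For part 2, let $L=2\Delta_k+1$. Take the vectors (6) with $T=L$, and extend them to

$$\tilde v_{(s,j)}=(v_{(s,j)},\,P^{L-s}e_j).$$

The additional $n$ entries record the effect of a sample on all weights in $V$ at the end of a window of $L$ rounds. The corresponding set function satisfies $G-Nn\le\tilde G\le G$, so $\max\tilde G\ge LF^*-Nn$. If $U$ contains no sample of agent $k$, then Lemma 2 with $V'=V\setminus\{k\}$ and (8) give

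$$\tilde G(U)\le L(F^*-\delta_k)+Nn<LF^*-Nn.$$

Therefore, the smallest maximizer of $\tilde G$ contains $(s,k)$ for some $s\in[L]$.

Given $t\ge L$, apply Lemma 1 with the vectors $\tilde v$ to rounds $t-s+1,\dots,t-s+L$. We obtain a curve in the level set along which the $l$th attribute of $x_{t,k}$ has nonzero derivative. Keep all inputs and targets outside this window fixed. By (5), neither the view within the window nor the weights of any agent at its end change along the curve. The subsequent run is therefore also unchanged.

Finally, the true inputs are almost surely distinct, and only finitely many of them move. Hence, the other records on a short piece of the curve do not contain $x_{t,k}$. We have excluded only countably many null events, so the proof is complete. □

### B. Proof of Corollary 1

Condition (4) says that $N\phi_k>d$ for every $k$. Let $T=t+\Delta+2n$. By the preceding proof, $U_+$ contains only samples from rounds after $t+2n$, and their vectors are divisible by $\zeta^{t+2n}$.

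Let $(c',x')$ be consistent, and let $t'\le t$. Lemma 1 gives a pair $(s,j)$ with $x'_{s,j}=x_{t',k}$ and

$$c'_{s,j}\zeta^{s-1}h_j\equiv c_{t',k}\zeta^{t'-1}h_k\pmod{\zeta^{t+2n}}.$$

Multiplication by $\det(I-\zeta P)$ turns each column of $H$ into a nonzero polynomial vector of degree at most $n-1$. The right side then has degree at most $t+n-2$ and is almost surely nonzero. This forces $s-1\le t+n-2$, so the left side has degree less than $t+2n$. The congruence is thus an equality.

As there are no twins, $j=k$, and then $s=t'$ and $c'_{t',k}=c_{t',k}$. The inputs and coefficients through round $t$ determine the targets recursively. □

### C. Proof of Corollary 2

Parameterize $C$ by its edge weights $\omega$. Every power series coefficient of $H$, and of its minors, is a polynomial in $\omega$. To show that a polynomial in these coefficients is nonzero almost everywhere, it suffices to find one $\omega$, possibly with zero entries, at which it is nonzero.

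Take a maximum family of $r$ disjoint paths from $S$ to $\Gamma$. Put small positive weights on their edges and zero elsewhere. The submatrix of $H$ indexed by their ends and starts is diagonal and nonsingular, so $\rho(S)\ge r$ almost everywhere. Conversely, by Menger's theorem, some set $Y$ of $r$ vertices meets every path in $V$ from $S$ to $\Gamma$. Splitting each walk at its first visit to $Y$ expresses $h_k$, $k\in S$, as a combination of $\{h_j:j\in Y\}$. Hence, $\rho(S)\le r$. By the max-flow min-cut theorem, (3) then describes the feasible flow rates, and water filling selects the max–min fair ones.

It remains to exclude twins. Let $j\ne k$, with $k$ at least as far from $O$ as $j$. If $k\in\Gamma$, then $j\in\Gamma$, and at $\omega=0$ the vectors $h_j$ and $h_k$ are nonzero with disjoint supports.

Otherwise, let $p\in V$ be a neighbor of $k$ that is closer to $O$. Give weight $\epsilon$ to the edge $kp$, zero to the other edges at $k$, and a fixed small positive weight to all remaining edges. Then

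$$(1-(1-\epsilon)\zeta)\,h_k=\epsilon\zeta h_p.$$

As $\epsilon\to0$, we have $h_j\to h_j^0$ and $h_k/\epsilon\to\zeta h_p^0/(1-\zeta)$ coefficientwise, where the superscript denotes $\epsilon=0$. Shortest paths from $j$ and $p$ to $O$ avoid $k$. At $\epsilon=0$, random walks from these vertices therefore reach $O$ through $\Gamma$ in finite expected time, so $h_j^0(1)$ and $h_p^0(1)$ are finite and nonzero. Exactly one of the two limits has a pole at $\zeta=1$.

In either case, for each integer $s$, some $2\times2$ determinant of coefficients of $h_j$ and $\zeta^sh_k$ is a nonzero polynomial in $\omega$. A countable union of null sets covers all exceptions. □

### D. Proof of Lemma 1

Let $g_\nu=(z_\nu,\nabla z_\nu)\in\mathbb R^d$. We need two properties of the nodes (1), which are proved in Section IV-F.

***Lemma 3:*** Let the entries of a matrix be fixed linear combinations of the values and partial derivatives of $z_\nu$ at $x_i$, for $(\nu,i)\in[N]\times E$. *Mask* some pairs $(\nu,i)$ by replacing all their terms with zero. The generic rank of the original matrix, as a function of $(\theta,x)$, is at least the rank of the masked matrix at any point.

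***Lemma 4:*** For almost every $\theta$ and $x\in\mathbb R^m$, the following hold.

1) Any $d$ or fewer of the $g_\nu(x)$ are independent. Any $d-1$ or fewer remain independent after one coordinate is deleted.
2) Any $d+1$ nodes admit coefficients $\kappa_\nu$ such that $\sum\kappa_\nu g_\nu(x)=0$ and $\sum\kappa_\nu\nabla^2z_\nu(x)$ is invertible.
3) If $N>d$ and $z(x')$ is proportional to $z(x)$, then $x'=x$.

We also use the matroid union theorem [17, Ch. 42], applied with $d_i$ parallel copies of $v_i$. It states that the largest value of $\sum_\nu|I_\nu|$, over sets $I_1,\dots,I_N\subseteq E$ that index independent vectors and contain each $i$ at most $d_i$ times in total, is

$$\min_{U\subseteq E}\Big\{N\operatorname{rk}(U)+\sum_{i\notin U}d_i\Big\}.\tag{10}$$

*Step 1: Rank of the derivative.* Define $J(x)$ on $(\xi_i)_{i\in E}$, $\xi_i\in\mathbb R^d$, by letting its $\nu$th block be

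$$\sum_i v_i\langle g_\nu(x_i),\xi_i\rangle.$$

When all $c_i\ne0$, this is $D\Phi$ up to nonzero column scalings. Consider $J$, or $J$ with one column deleted, and let $d_i$ be the number of columns belonging to $i$. The columns belonging to $U$ lie in a space of dimension $N\operatorname{rk}(U)$, so the rank is at most (10).

Choose sets $I_\nu$ attaining (10), and mask $(\nu,i)$ whenever $i\notin I_\nu$. By independence, the masked $\nu$th block vanishes exactly when $\langle g_\nu(x_i),\xi_i\rangle=0$ for every $i\in I_\nu$. By Lemma 4, these $\sum_\nu|I_\nu|$ equations are generically independent. Lemma 3 now shows that the generic rank equals (10).

Thus, $J$ has generic nullity $\max G$, and part 1 follows from the constant rank theorem. Deleting a column of $i$ changes the nullity to $\max_U\{G(U)-\mathbf 1_{i\in U}\}$. This is smaller when $i\in U_-$, so some kernel vector of $J$ uses that column. Part 2 follows.

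*Step 2: Reduction.* For part 3, pass to the quotient by $\operatorname{span}\{v_j:j\in U_+\}$ and discard $U_+$. Since $G(U\cup U_+)<G(U_+)$ for nonempty $U$ disjoint from $U_+$, the remaining family satisfies

$$N\operatorname{rk}(U)\ge d|U|+1\qquad\forall U\ne\emptyset.\tag{11}$$

We keep the same notation for this family and may assume that it is nonempty. Then $N>d$, every $v_i$ is nonzero, and $J$ is generically injective.

*Step 3: A second-order condition.* We claim that, for each $i$, the linear map

$$(\eta,\xi^1,\dots,\xi^m)\longmapsto\big(v_i\otimes D^2z(x_i)[\eta,e_l]-J(x)\xi^l\big)_{l\in[m]},\qquad\eta\in\mathbb R^m\tag{12}$$

is generically injective. By (10) and (11), there are independent sets $I_1,\dots,I_N$ containing $i$ exactly $d+1$ times and every other element exactly $d$ times. Mask as in Step 1. On the kernel of the masked map, comparing coefficients of $v_i$ gives

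$$e_l^T\nabla^2z_\nu(x_i)\eta=\langle g_\nu(x_i),\xi^l_i\rangle\qquad\text{whenever }i\in I_\nu.$$

Summing with the coefficients $\kappa_\nu$ of Lemma 4 yields $\eta=0$. The masked $J$ is injective, so every $\xi^l$ is zero as well. Lemma 3 proves the claim.

*Step 4: Alternative solutions lie on analytic branches.* The set on which part 3 fails is a projection of a Borel set and is therefore Lebesgue measurable. By Fubini's theorem, we may fix $\theta$ such that Lemma 4 and the injectivity of all maps (12) hold for almost every $x$. Let $R$ be the set of $(c,x)$ at which these maps are injective and all $c_i\ne0$. This set is open and has full measure, and $\Phi$ is an immersion on it.

Cover $R$ by countably many open sets $Q\subseteq R$, each with a projection $\Pi_Q$ onto $d|E|$ coordinates that makes $\Pi_Q\Phi|_Q$ an analytic diffeomorphism onto an open set. A smooth map between spaces of equal dimension preserves null sets, so $\Pi_Q\Phi(R^c)$ is null. Hence, almost no point of $Q$ shares its value of $\Phi$ with a point outside $R$.

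If $(c',x')\in Q'$ has the same value as $(c,x)\in R$, then $(c',x')=\Psi(c,x)$, where

$$\Psi=(\Pi_{Q'}\Phi|_{Q'})^{-1}\circ\Pi_{Q'}\Phi.$$

This map is analytic on an open subset of $R$, which we cover by countably many open boxes. On each box, $\Phi\circ\Psi=\Phi$ holds either on a null set or identically. It suffices to treat the second case.

*Step 5: Every branch is a permutation.* On such a box, write $(c',x')=\Psi(c,x)$. Differentiating the identity shows that $D\Psi$ is invertible and that $\operatorname{Im}J(x')=\operatorname{Im}J(x)$. In particular,

$$v_i\otimes Dz(x_i')e_l\in\operatorname{Im}J(x).$$

The space on the right does not depend on $c$. Differentiating with respect to $c_j$ gives

$$v_i\otimes D^2z(x_i')[\partial x_i'/\partial c_j,\,e_l]\in\operatorname{Im}J(x')\qquad\forall l.$$

Since (12) is injective at $x'$, we get $\partial x_i'/\partial c_j=0$. Thus, $x'$ depends only on $x$, and both $\partial x'/\partial x$ and $M=\partial c'/\partial c$ are invertible.

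Differentiating $\Phi\circ\Psi=\Phi$ with respect to $c_j$ now gives

$$\sum_iM_{ij}\,v_i\otimes z(x_i')=v_j\otimes z(x_j).\tag{13}$$

Differentiate (13) with respect to $x_p$, $p\ne j$. The right side vanishes, and the injectivity of $J(x')$ gives

$$M_{ij}\,\partial x_i'/\partial x_p=0\qquad\text{for all }i\text{ and all }p\ne j.$$

If row $i$ of $M$ had two nonzero entries, then $\partial x_i'/\partial x_p$ would vanish for every $p$, contradicting invertibility. Hence, at each point, $M$ has exactly one nonzero entry $M_{\pi(j)j}$ in each column $j$, for a permutation $\pi$.

By (13), $z(x'_{\pi(j)})$ is proportional to $z(x_j)$. Lemma 4 gives $x'_{\pi(j)}=x_j$ for almost every $x$, and $v_{\pi(j)}$ is proportional to $v_j$. Since the vectors $v_j\otimes z(x_j)$ are independent, $\Phi(c',x')=\Phi(c,x)$ yields $c'_{\pi(j)}v_{\pi(j)}=c_jv_j$. □

### E. Proof of Lemma 2

Over the power series ring $\mathbb R[[\zeta]]$, the matrix $(h_k)_{k\in S}$ has a Smith form with nonzero entries $\zeta^{p_1},\dots,\zeta^{p_r}$, where $r=\rho(S)$. Therefore, $\operatorname{rk}([T]\times S)=\sum_j(T-p_j)_+$.

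The sum $\sum_jp_j$ is the least order of vanishing of a nonzero $r\times r$ minor. By Jacobi's complementary minor identity, each such minor is, up to sign, a minor of $I-\zeta P$ divided by $\det(I-\zeta P)$. Its order is thus at most $n$, and

$$T\rho(S)-n\le\operatorname{rk}([T]\times S)\le T\rho(S).\tag{14}$$

The upper bound proves part 1.

For part 2, let $W=\operatorname{span}\{v_i:i\in U\}$, and define

$$U^\uparrow=U\cup\{(t+1,k):(t,k)\in U,\ t<T\}$$

$$U^\downarrow=\{(t,k)\in U:t=T\text{ or }(t+1,k)\in U\}.$$

Then $|U^\uparrow|+|U^\downarrow|=2|U|$. Modulo $\zeta^T$, the vectors of $U^\uparrow$ span $W+\zeta W$, and those of $U^\downarrow$ lie in $\{w\in W:\zeta w\in W\}$. The dimensions of these two spaces sum to $2\dim W$, by rank–nullity for multiplication by $\zeta$ from $W$ onto $(W+\zeta W)/W$. Consequently,

$$G(U^\uparrow)+G(U^\downarrow)\ge2G(U).$$

So $U^\uparrow$ is a maximizer, and it must equal $U$. This shows that the slices are nested.

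Choose nested bases $B_1\subseteq\dots\subseteq B_T$ of $S_1,\dots,S_T$ with respect to $\rho$. By (14), the vectors indexed by $[T]\times B_T$ satisfy at most $n$ independent linear relations. The same is true of the subfamily $\{(t,k):k\in B_t\}$, which is contained in $U$. Hence, $\operatorname{rk}(U)\ge\sum_t\rho(S_t)-n$, as required. □

### F. Proofs of Lemmas 3 and 4

*Lemma 3.* Let $p_{\nu i}$ be the polynomial $\langle a_\nu,x_i\rangle+b_\nu$ in the sigmoidal case and $-b_\nu\|x_i-a_\nu\|^2$ in the Gaussian case. Each $p_{\nu i}$ contains a nonconstant monomial that occurs in no other. Hence, no nontrivial integer combination of them is constant.

It follows that the functions $e^{p_{\nu i}}$ are algebraically independent over $\mathbb R[\theta,x]$. Indeed, a relation would take the form $\sum_\alpha A_\alpha e^{q_\alpha}=0$, with nonzero polynomials $A_\alpha$ and polynomials $q_\alpha$ whose pairwise differences are nonconstant. These properties survive restriction to a generic line. On that line, one term dominates all the others at infinity, which is a contradiction.

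Each $z_\nu(x_i)$ equals $e^{p_{\nu i}}/(1+e^{p_{\nu i}})$ or $e^{p_{\nu i}}$, so these functions are also algebraically independent. Every derivative of $z_\nu$ at $x_i$ is a polynomial in $\theta$, $x$, and $z_\nu(x_i)$ that is divisible by $z_\nu(x_i)$. A minor is thus a polynomial in $\theta$, $x$, and the $z_\nu(x_i)$, and masking sets some of the last variables to zero. If the masked minor is nonzero somewhere, this polynomial is nonzero. By algebraic independence, the original minor is then a nonzero analytic function. □

*Lemma 4.* In part 2, take the $\kappa_\nu$ to be the signed $d\times d$ minors of the $d+1$ vectors $g_\nu(x)$. Parts 1 and 2 then assert that certain analytic functions do not vanish. Since the nodes are interchangeable, one example with $d+1$ nodes suffices. The claim about deleting a coordinate follows because an invertible $d\times d$ matrix retains $d-1$ independent rows when a column is deleted. We take $x=0$.

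In the sigmoidal case, the nodes $(a,b)=(e_l,1)$, $l\in[m]$, and $(0,0)$ have independent vectors $g_\nu(0)$. Add the node $(\sum_le_l,0)$. With a suitable multiple of the constant node, the combination

$$\sum_l\frac{\sigma(x_l+1)}{\sigma'(1)}-4\sigma\Big(\sum_lx_l\Big)+\text{const}$$

has zero value and zero gradient at the origin. Its Hessian there is $(\sigma''(1)/\sigma'(1))I$, which is invertible.

In the Gaussian case, the nodes $(e_l,1)$ and $(0,1)$ have independent vectors $g_\nu(0)$. Add the node $(0,2)$. The combination $e^{-\|x\|^2}-e^{-2\|x\|^2}$ has zero value, zero gradient, and Hessian $2I$ at the origin.

For part 3, we use a dimension count of the kind in [10]. Fix $x$, and consider the equations $\gamma z_\nu(x')=z_\nu(x)$, $\nu\in[N]$, in the unknowns $(\theta,\gamma,x')$ with $x'\ne x$. At a solution, the $\nu$th equation has a nonzero gradient in $(a_\nu,b_\nu)$. In the sigmoidal case, this follows from the independence of $(x,1)$ and $(x',1)$. In the Gaussian case, the gradient in $a_\nu$ is $2b_\nu z_\nu(x)(x'-x)$.

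Different equations involve different nodes, so the solutions form a manifold of dimension $Nd+d-N<Nd$. Its projection to the $Nd$-dimensional space of $\theta$ is null. Fubini's theorem completes the proof. □

## V. Examples

### A. Standard Networks

Take one observer and generic weights as in Corollary 2. If the graph is $q$-regular and $q$-connected, Menger's theorem gives $\rho(S)=\min\{|S|,q\}$, so $\phi_k=q/(K-1)$. In a tree, each branch at the observer has rank one. We obtain the following values.

| Network | Critical width of agent $k$ |
|---|---|
| Complete graph | $m+1$ |
| Ring | $(m+1)(K-1)/2$ |
| Hypercube | $(m+1)(K-1)/\log_2K$ |
| Tree | $(m+1)\times$ size of the branch containing $k$ |

On a ring or hypercube, the farthest agent loses its stream at the same width as the observer's neighbors. On every network, $\sum_k\phi_k=\rho(V)=|\Gamma|$. Hence, an observer with $q$ neighbors recovers at least one stream whenever $N>(m+1)(K-1)/q$, regardless of the rest of the topology.

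### B. Dimensions Used in Practice

The thresholds fall within the range of the experiments in [1]. The following statements concern generic data with those dimensions and any irreducible $C$.

The California housing experiment has $(m,K,N)=(8,4,90)$. Since $90>9\cdot3$, every agent recovers every input.

The household power experiment has $(m,K,N)=(7,10,70)$. An observer with at least two neighbors has $\phi_k\ge1/8$ for all $k$ and recovers every input. An observer with one neighbor has $\phi_k=1/9$ for all $k$ and recovers none after the start-up period.

### C. Limits of the Statement

The strict inequality in part 1 of Theorem 1 cannot be relaxed. Take $K=2$, $m=1$, and two Gaussian nodes, so that $N\phi_k=m+1$. The function $\log(z_1/z_2)$ is almost surely quadratic. Each input can therefore be replaced by its mirror image, with a rescaled coefficient, without changing the view.

The restriction on the regularizer also matters. With $\ell_1$ regularization and zero initial weights, targets satisfying $2|y_{t,k}|\le\lambda$ leave all weights at zero. Part 1 thus fails for that variant as stated.

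Finally, the theorem concerns what the exact view determines. It does not provide a polynomial-time decoder or quantify the precision a decoder would need, and part 2 is not a differential privacy guarantee.

## VI. Conclusion

We have determined when the ridge-regularized DSS-ELM discloses the samples on which it is trained. The inputs of agent $k$ are recovered when $N\phi_k>m+1$, and they remain ambiguous after a start-up period when $N\phi_k<m+1$. For generic weights, this is the same threshold at which the agent could forward its raw samples to the observers, if every agent sent $N$ numbers per round and the capacity were shared in a max–min fair way.
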